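\documentclass[11pt,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\let\leq\leqslant
\let\geq\geqslant
\let\mc\mathcal
\DeclareMathOperator{\dist}{dist}
\newcommand{\MSP}{\mathrm{MSP}}

\title[Maintenance scheduling with arbitrary possessions]{Maintenance scheduling in a railway corridor with arbitrary possessions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the problem of timing $n$ maintenance jobs in a railway corridor so that as few train paths as possible are lost. Eskandarzadeh, Kalinowski and Waterer gave a polynomial algorithm for bidirectional traffic under two assumptions: the travel time is at most a constant number $k$ of headways, and a job never affects more than one path. We remove the second assumption and solve the problem for arbitrary jobs in time $n^{O(k^2)}$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor. For unidirectional traffic we improve their bound from $O(n^4)$ to $O(n^3)$, and we answer their question about irregular timetables with an $O(n^3+nm)$ algorithm for $m$ arbitrarily spaced paths.
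\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
A piece of track that is being maintained cannot carry trains, so every maintenance plan costs the operator of a railway some capacity. How much is lost depends on the timing of the work. Once a train has been cancelled for one job, other jobs along its route can use the resulting gap at no extra cost.

Eskandarzadeh, Kalinowski and Waterer~\cite{EKW} modelled this situation for a single corridor. Trains leave both ends at regular intervals, each of $n$ jobs has a location, a duration and a time window, and the number of cancelled train paths is to be minimised. They proved NP-completeness and identified two tractable cases. With traffic in one direction, time $O(n^4)$ suffices~\cite[Theorem~3]{EKW}. With traffic in both directions, time $O(n^2)$ suffices if every path crosses a bounded number of others and every \emph{possession}, that is, every set of paths cancelled by one job, is a singleton~\cite[Theorem~5]{EKW}. The singleton assumption essentially excludes all jobs that last as long as one headway. Our main result is that polynomial solvability does not depend on it. We are not aware of other progress on the bidirectional problem since~\cite{EKW}.

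Three lines of research are related to ours. The first concerns maintenance in general networks, where the loss is measured in terms of flow~\cite{BKWZ} or connectivity~\cite{Abed} over time. These models do not involve individual trains, and the interaction between the two directions, which is our main difficulty, does not arise in them.

The second is busy time scheduling~\cite{CKM,KSST}. Its version with unbounded capacity, called span minimisation, is the continuous form of the unidirectional problem. Khandekar et al.~\cite{KSST} solved it by placing a longest job and recursing on both sides, and the $O(n^4)$ bound of~\cite{EKW}, which is the best we know of, is obtained from their recursion. Liu, Khuller and Tang~\cite{LKT} recently pointed to the dynamic program of~\cite{KSST} as the bottleneck of approximation algorithms for busy time. Faster algorithms are known for agreeable deadlines~\cite{EKW,Fong}. Both of our algorithms take the idea of splitting at a longest job from~\cite{KSST}. Our unidirectional recursion also resembles the one of Finke et al.~\cite{FJQS} for batching with interval compatibilities.

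The third consists of lower bounds based on the Exponential Time Hypothesis (ETH)~\cite{IPZ} and its relatives. Our reduction borrows a device of Lokshtanov, Marx and Saurabh~\cite{LMS}: values that can change in one direction only must be constant in one of sufficiently many repetitions of a construction.

In Section~\ref{sec:problem} we define the problem and two parameters, both measured in headways: a bound $k$ on the travel time and a bound $\lambda$, possibly infinite, on the job lengths. We show that under ETH the exponent of any polynomial algorithm is $\Omega(k\min\{k,\lambda\})$ (Theorem~\ref{thm:hardness}). Section~\ref{sec:exact} sets up a general recursion. In Section~\ref{sec:uni} we solve the unidirectional problem and span minimisation in time $O(n^3)$, and we settle Problem~1 of~\cite{EKW} on paths that are not equidistant (Theorem~\ref{thm:uni}). Section~\ref{sec:bi} contains the main result: the bidirectional problem can be solved in time $n^{O(k\min\{k,\lambda\})}$, whatever the number of paths (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion} lists some open problems.

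\section{Problem description}\label{sec:problem}
We use the model of~\cite{EKW}, with time scaled so that the headway is $1$, and we write $[m]=\{1,\dots,m\}$. The corridor is the interval $[0,L]$, and a train needs time $\delta$ to traverse it. For $i\in[m]$, the \emph{up-path} $\ell^u_i$ is the segment from $(i,0)$ to $(i+\delta,L)$ in the time--location plane, and the \emph{down-path} $\ell^d_i$ is the segment from $(i,L)$ to $(i+\delta,0)$. We call $i$ the \emph{index} of these paths. There is a set $\mc J$ of $n\geq 2$ jobs with non-negative rational data. Job $j$ has to be given a start time $s\in[r_j,d_j-p_j]$. It then occupies the box $[s,s+p_j]\times[l^s_j,l^e_j]$, and all paths meeting this box are cancelled. Boxes may overlap. The \emph{maintenance scheduling problem} (MSP) asks for start times that minimise the number of cancelled paths.

It is convenient to eliminate the geometry. Define the \emph{length} and the \emph{offset} of job $j$ by
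\begin{align*}
q_j&=p_j+\delta(l^e_j-l^s_j)/L, & \theta_j&=\delta(l^s_j+l^e_j)/L-\delta\in[-\delta,\delta],
\end{align*}
and replace the start time $s$ by the \emph{position} $t=s-\delta l^e_j/L$. The position ranges over a non-empty interval, which we denote by $[e_j,f_j]$. The path $\ell^u_i$ is in the section $[l^s_j,l^e_j]$ during $[i+\delta l^s_j/L,\,i+\delta l^e_j/L]$, and $\ell^d_i$ is there during $[i+\delta-\delta l^e_j/L,\,i+\delta-\delta l^s_j/L]$. Hence the possession of job $j$ at position $t$ is
\begin{equation}\label{eq:possession}
R_j(t)=\{\ell^u_i\,:\,t\leq i\leq t+q_j\}\cup\{\ell^d_i\,:\,t+\theta_j\leq i\leq t+\theta_j+q_j\}.
\end{equation}
Let $\mc R_j=\{R_j(t):t\in[e_j,f_j]\}$. A set of paths is \emph{feasible} if it contains a member of $\mc R_j$ for every $j$, and we are looking for a smallest feasible set.

Put $g_j=e_j+q_j$. An interval $[x,y]$ \emph{covers} job $j$ if it contains $[t,t+q_j]$ for some $t\in[e_j,f_j]$. By considering $t=\max\{x,e_j\}$ we see that this is equivalent to
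\begin{equation}\label{eq:cover}
x\leq f_j,\qquad y\geq g_j,\qquad y-x\geq q_j.
\end{equation}

\begin{definition}
Let $k$ be a positive integer, and let $\lambda$ be a positive integer or $\infty$. Then $\MSP(k,\lambda)$ is the restriction of MSP to instances with $\delta\leq k$ and $q_j\leq\lambda$ for all $j$. We set $\kappa=k\min\{k,\lambda\}$.
\end{definition}
A path crosses at most $2k+1$ others, and the assumption of a bounded number of intersections in~\cite{EKW} is the assumption that $k$ is constant. Our upper bounds count arithmetic operations, including comparisons and rounding, on numbers of polynomial size. They permit $m$ to be given in binary when the paths are equidistant.

The rest of this section is devoted to the lower bound. We reduce from the following \emph{partitioned hitting set} problem (PHS).
\begin{description}
\item[Instance] Positive integers $H,M,N$, and sets $S_{a,i}\subseteq[N]$ for $a\in[M]$ and $i\in[H]$.
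\item[Solution] Values $v_1,\dots,v_H\in[N]$ for $H$ variables such that for every $a\in[M]$ there is an $i$ with $v_i\in S_{a,i}$.
\end{description}
The value of a variable will be carried through time by jobs of a particular length and offset. Cancelling paths for one such pair also serves some other pairs, and so destroys the values they carry. We avoid this by arranging the pairs in two stacks and working only at the tops of the stacks.

\begin{lemma}\label{lem:reduction}
Let $w,\beta,k$ be positive integers with $6w(\beta+1)\leq k$. From a PHS instance with $H=\beta w^2$ we can construct, in time $O(kH^2MN^2)$, a number $\Gamma$ and an instance of $\MSP(k,2w-1)$ with $n+m=O(kH^2MN^2)$ whose optimal value is at most $\Gamma$ if and only if the PHS instance has a solution. All inclusion-minimal possessions of a job have at most $4w-2$ paths.
\end{lemma}
\begin{proof}
Take $\delta=k$ and $L=2k$. A job with $l^s_j=l^e_j=k+\theta$ has offset $\theta$ and length $p_j$. Thus we may freely prescribe lengths, offsets in $[0,k]$, and intervals of non-negative positions. In particular, we can \emph{force} any single path to be cancelled: a job of length $1/4$ and offset $1/2$ has the possession $\{\ell^u_i\}$ if its position is fixed at $i-1/8$, and $\{\ell^d_i\}$ if it is fixed at $i-5/8$.

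A \emph{shape} in \emph{band} $b$ is a pair of integers $(q,\theta)$ with $w\leq q\leq 2w-1$ and $3wb\leq\theta\leq 3wb+w-1$. With $\Theta=6w(\beta+1)$, we use the following shapes:
\begin{itemize}
\item the \emph{selector shapes} $(w,0)$ and $(w,\Theta)$, in bands $0$ and $2\beta+2$;
\item the \emph{test shape} $(w,3w)$, in band $1$;
\item all shapes in bands $2,\dots,\beta+1$, called $A_1,\dots,A_H$ in increasing lexicographic order;
\item all shapes in bands $\beta+2,\dots,2\beta+1$, called $B_1,\dots,B_H$ in increasing lexicographic order.
\end{itemize}

Time is divided into $HN$ \emph{rounds}, and every round into $M$ \emph{sweeps}. A sweep consists of one \emph{phase} for each variable. Numbering all sweeps consecutively, the variables appear in the order $1,\dots,H$ in odd sweeps and in the order $H,\dots,1$ in even sweeps. A phase consists of \emph{slots} $1,\dots,N$. The $\sigma$-th slot overall has \emph{base} $4k\sigma$, and $m=4k(H^2MN^2+1)$.

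Consider slot $v$ in the phase of variable $i$ in the $a$-th sweep of a round, and let $z$ be its base. This slot \emph{offers} both selector shapes, $A_i$ and $B_{H+1-i}$, and it offers the test shape if and only if $v\in S_{a,i}$. So it offers at most one shape per band. We force the up-paths with indices $z,\dots,z+2w-2$, except for $\ell^u_{z+w-1}$, which is the \emph{key} of the slot. For every offered shape $(q,\theta)$ we force the down-paths with indices $z+\theta,\dots,z+\theta+q-1$. For band $b$ these indices lie in
\begin{equation}\label{eq:band}
[z+3wb,\ z+3wb+3w-3],
\end{equation}
and these intervals are pairwise disjoint over all slots and bands. All forced down-paths of the slot have indices in $[z,z+\Theta+w-1]\subseteq[z,z+2k)$.

A job of shape $(q,\theta)$ \emph{ranging} from the slot with base $z_1$ to the slot with base $z_2$ is a job with length $q$, offset $\theta$ and positions $[z_1-1/2,\,z_2-1/2]$. Its minimal possessions are
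\begin{equation}\label{eq:minimal}
\{\ell^u_y,\dots,\ell^u_{y+q-1}\}\cup\{\ell^d_{y+\theta},\dots,\ell^d_{y+\theta+q-1}\},\qquad y=z_1,z_1+1,\dots,z_2.
\end{equation}
Apart from the forcing jobs, the instance contains the following jobs.
\begin{itemize}
\item For every phase, one job of each selector shape ranges over this phase.
\item For every sweep, one job of the test shape ranges over this sweep.
\item For every two consecutive sweeps, every $i\in[H]$ and every $v\in[N-1]$, a \emph{link job} ranges from slot $v+1$ of variable $i$ in the earlier sweep to slot $v$ of variable $i$ in the later sweep. Its shape is $B_{H+1-i}$ if the earlier sweep is odd, and $A_i$ otherwise.
\end{itemize}
Let $\Gamma$ be the number of forced paths plus the number of phases. There are $O(w)$ jobs per slot, so the bounds on the size of the instance and of the possessions hold.

Suppose that $X$ consists of the forced paths and some keys, and call a slot \emph{open} if its key is in $X$. We claim the following for each job of shape $(q',\theta')$.
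\begin{enumerate}
\item[(a)] If an open slot in its range offers $(q',\theta')$, then $X$ contains a possession of the job.
\item[(b)] If $X$ contains a possession of the job, then an open slot in its range offers a shape in the same band that is lexicographically at least $(q',\theta')$.
\end{enumerate}
For (a), let $y$ in~\eqref{eq:minimal} be the base of the slot. For (b), the $q'\geq w$ consecutive up-paths in~\eqref{eq:minimal} must belong to one open slot, say with base $z$. Then $z\leq y$ and $y+q'-1\leq z+2w-2$. So the slot is in the range of the job, and the indices of the down-paths in~\eqref{eq:minimal} lie in the interval~\eqref{eq:band} for the band of $(q',\theta')$. These paths are therefore forced by a shape $(q,\theta)$ that the slot offers in this band. Hence $q'\leq q$, and if $q'=q$ then $y+\theta'=z+\theta$, which gives $\theta'\leq\theta$.

\begin{description}
\item[PHS $\Longrightarrow$ MSP] Given a solution $v_1,\dots,v_H$, open slot $v_i$ in every phase of variable $i$. The resulting set has size $\Gamma$, and it is feasible by (a). For a link job we use the earlier phase if $v_i\geq v+1$, and the later phase if $v_i\leq v$.

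\item[MSP $\Longrightarrow$ PHS] Let $X$ be feasible with $|X|\leq\Gamma$. No $w$ consecutive up-paths are all forced, so each selector job uses an up-path that is not forced. Selector jobs of different phases use different up-paths in~\eqref{eq:minimal}. Thus $X$ consists of the forced paths and exactly one further up-path $\ell^u_x$ per phase, and both selector jobs of the phase use this path. Consequently $\ell^d_x$ and $\ell^d_{x+\Theta}$ are forced. As $\Theta\leq k$, they belong to the same slot, say with base $z$. Then $z\leq x\leq z+w-1$, so $\ell^u_x$ is the key of this slot. Hence each phase has exactly one open slot, whose number we call the \emph{value} of the phase.

Consider the phases of variable $i$ in two consecutive sweeps, and suppose that the earlier one has value $v<N$. The phases between them belong to variables $i'>i$ if the earlier sweep is odd, and to variables $i'<i$ otherwise. In the first case $B_{H+1-i'}$ precedes $B_{H+1-i}$, and in the second case $A_{i'}$ precedes $A_i$. So (b), applied to the link job for $i$ and $v$, shows that the later phase has value at most $v$.

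The value of a variable therefore never increases, and in total there are at most $H(N-1)$ decreases. In one of the $HN$ rounds, every variable $i$ has a constant value $v_i$. By (b), applied to the test jobs of this round, $v_1,\dots,v_H$ is a solution.\qedhere
\end{description}
\end{proof}

ETH is the assertion that, for some $\varepsilon\in(0,1)$, 3-SAT with $\nu$ variables cannot be solved in time $O(2^{\varepsilon\nu})$~\cite{IPZ}. We also use that deciding whether a graph has a dominating set of size at most $H$ is W[2]-hard for the parameter $H$~\cite{DF}.

\begin{theorem}\label{thm:hardness}
\leavevmode
\begin{enumerate}
\item Assuming ETH, there is a constant $\gamma>0$ such that, for all $k$ and $\lambda$ with $\gamma\kappa\geq1$, the problem $\MSP(k,\lambda)$ cannot be solved in time $O((n+m)^{\gamma\kappa})$.
\item MSP is W[2]-hard for the parameter $k$, even if all minimal possessions contain at most two paths.
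\end{enumerate}
\end{theorem}
\begin{proof}
For the first part let $\gamma=\varepsilon/1000$. Then $\gamma\kappa\geq1$ implies $k\geq12$. Put
\[w=\min\{\lceil\lambda/2\rceil,\lfloor k/12\rfloor\}\geq\frac{\min\{k,\lambda\}}{24},\qquad \beta=\left\lfloor \frac{k}{6w}\right\rfloor-1\geq\frac{k}{18w},\]
so that $2w-1\leq\lambda$ and $H=\beta w^2\geq\kappa/432$. Take a 3-SAT formula with $\nu$ variables and $M=O(\nu^3)$ clauses. After adding dummy variables, split the variables into $H$ groups of size $\lceil\nu/H\rceil$, and identify the assignments to a group with $[N]$, where $N=2^{\lceil\nu/H\rceil}$. Let $S_{a,i}$ consist of the assignments to group $i$ that satisfy clause $a$. This PHS instance is solvable if and only if the formula is satisfiable. For fixed $k$ and $\lambda$, Lemma~\ref{lem:reduction} turns it into an instance with $n+m\leq2^{2\nu/H}\nu^{O(1)}$. An algorithm as in the statement would decide satisfiability in time $2^{864\gamma\nu}\nu^{O(1)}=O(2^{\varepsilon\nu})$.

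For the second part, take a graph with vertex set $[N]$, let $M=N$, and let $S_{a,i}$ be the closed neighbourhood of vertex $a$. This PHS instance is solvable if and only if there is a dominating set of size at most $H$. Apply Lemma~\ref{lem:reduction} with $w=1$, $\beta=H$ and $k=6(H+1)$.
\end{proof}

For singleton possessions, the exponent of the algorithm in~\cite{EKW} does not depend on $k$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, this cannot be achieved for possessions of size two.

\section{An exact algorithm}\label{sec:exact}
Fix an ordering of the jobs by non-decreasing length. The \emph{longest} job of a set is its last job in this ordering. For unidirectional traffic, placing the longest job decides for every other job whether it goes to the left, goes to the right, or is free. With two directions this is no longer true.

\begin{example}
Let $\delta=2$ and $m=30$. Job $1$ has length $1$, offset $0$ and the fixed position $9.5$, so it cancels $\ell^u_{10}$ and $\ell^d_{10}$. Job $2$ has length $1$, offset $2$ and positions $[0.5,19.5]$. Its minimal possessions $\{\ell^u_y,\ell^d_{y+2}\}$, $y\in[20]$, occur on both sides of job $1$, but none of them is contained in the possession of job $1$.
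\end{example}

We therefore let the recursion guess how the jobs are divided. It builds a schedule from left to right and remembers some of the paths that have already been paid for. It depends on three restrictions, which will be chosen in Section~\ref{sec:bi}:
\begin{itemize}
\item a family $\mc F$ of job sets with $\emptyset,\mc J\in\mc F$;
\item a family $\mc G$ of path sets with $\emptyset\in\mc G$;
\item a set $\mc R^*_j\subseteq\mc R_j$ for every job $j$.
\end{itemize}
For $F,F'\in\mc G$, let $\varphi(\emptyset,F,F')$ be $0$ if $F'\subseteq F$, and $\infty$ otherwise. For a non-empty set $J\in\mc F$ with longest job $h$, let
\begin{equation}\label{eq:recursion}
\varphi(J,F,F')=\min\bigl\{\varphi(J',F,G)+|R\setminus G|+\varphi(J'',G',F')\bigr\}.
\end{equation}
The minimum is over all disjoint $J',J''\in\mc F$ with $J'\cup J''=J\setminus\{h\}$, all $R\in\mc R^*_h$, and all $G,G'\in\mc G$ with $G'\subseteq G\cup R$. An empty minimum is $\infty$.

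\begin{lemma}\label{lem:sound}
If $\varphi(J,F,F')$ is finite, then tracing back~\eqref{eq:recursion} gives one possession for each job in $J$ such that their union $U$ satisfies $|U\setminus F|\leq\varphi(J,F,F')$ and $F'\subseteq F\cup U$.
\end{lemma}
\begin{proof}
This is clear for $J=\emptyset$. Otherwise take a minimiser in~\eqref{eq:recursion}, let $U'$ and $U''$ be obtained by induction for $J'$ and $J''$, and put $U=U'\cup R\cup U''$. We have $G\subseteq F\cup U'$ and $G'\subseteq F\cup U'\cup R$. Hence
\[U\setminus F\subseteq(U'\setminus F)\cup(R\setminus G)\cup(U''\setminus G')\qquad\text{and}\qquad F'\subseteq G'\cup U''\subseteq F\cup U.\qedhere\]
\end{proof}

\begin{definition}
The empty sequence is \emph{admissible}. A non-empty sequence of distinct jobs is admissible if its set of jobs is in $\mc F$ and the two subsequences before and after its longest job are admissible.
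\end{definition}

\begin{lemma}\label{lem:complete}
Let $j_1,\dots,j_n$ be admissible and let $U_i\in\mc R^*_{j_i}$ for $i\in[n]$. Let $F_0,\dots,F_n\in\mc G$ satisfy $F_0=F_n=\emptyset$ and $F_i\subseteq F_{i-1}\cup U_i$ for $i\in[n]$. Then $\varphi(\mc J,\emptyset,\emptyset)\leq\sum_{i=1}^n|U_i\setminus F_{i-1}|$.
\end{lemma}
\begin{proof}
We show by induction on $b-a$ that every admissible subsequence $j_{a+1},\dots,j_b$ satisfies
\[\varphi(\{j_{a+1},\dots,j_b\},F_a,F_b)\leq\sum_{i=a+1}^b|U_i\setminus F_{i-1}|.\]
For $a=b$ both sides are $0$. Otherwise let $j_i$ be the longest job, and in~\eqref{eq:recursion} choose $J'=\{j_{a+1},\dots,j_{i-1}\}$, $J''=\{j_{i+1},\dots,j_b\}$, $R=U_i$, $G=F_{i-1}$ and $G'=F_i$.
\end{proof}

\section{The unidirectional case}\label{sec:uni}
If there are only up-paths, a simpler recursion suffices. The problem is then to choose $t_j\in[e_j,f_j]$ so as to minimise $\mu\bigl(\bigcup_j[t_j,t_j+q_j]\bigr)$ for a measure $\mu$ on the real line. We consider three cases.
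\begin{description}
\item[Equidistant paths] $\mu(I)=|I\cap[m]|$.
\item[Arbitrary parallel paths] The trains have a common speed and depart at given times $\tau_1<\dots<\tau_m$, and cancelling path $i$ costs $\omega_i\geq0$. The derivation of~\eqref{eq:possession} applies with $\tau_i$ in place of $i$, so $\mu(I)=\sum_{i:\tau_i\in I}\omega_i$.
\item[Span minimisation] $\mu$ is the Lebesgue measure.
\end{description}
Let $c(J)$ be the optimal value for the job set $J$. For $x,y\in\mathbb R\cup\{\pm\infty\}$ put
\[J(y,x)=\{j\in\mc J\,:\,g_j>y,\ f_j<x\}.\]
We split at the whole busy interval containing the longest job, whereas~\cite{EKW,KSST} split at the job itself. The subproblems are then plain job sets, which need no record of where the neighbouring intervals end.

\begin{lemma}\label{lem:uni}
Let $h$ be the longest job of $J=J(y_0,x_0)\neq\emptyset$. Then
\begin{equation}\label{eq:uni}
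c(J)=\min\bigl\{c(J(y_0,x))+\mu([x,y])+c(J(y,x_0))\,:\,[x,y]\text{ covers }h\bigr\}.
\end{equation}
The minimum is attained by an interval with $y-x=q_h$, or by one with $x\in\{f_j:j\in\mc J\}$ and $y\in\{g_j:j\in\mc J\}$.
\end{lemma}
\begin{proof}
Let $[x,y]$ cover $h$. Then $x\leq f_h<x_0$ and $y\geq g_h>y_0$, so
\[J(y_0,x)=\{j\in J:f_j<x\},\qquad J(y,x_0)=\{j\in J:g_j>y\}.\]
Every other job of $J$ is covered by $[x,y]$, by~\eqref{eq:cover} and the choice of $h$. This proves ``$\leq$''.

For the converse, take an optimal schedule for $J$, and let $[x,y]$ be the connected component of $\bigcup_{j\in J}[t_j,t_j+q_j]$ containing $t_h$. A job with $f_j<x$ lies in a component to the left of $[x,y]$, and a job with $g_j>y$ lies in a component to the right. Summing $\mu$ over the components proves ``$\geq$''.

Finally, take a minimiser. Increase $x$ until $x$ equals some $f_j$ or $y-x=q_h$, and then decrease $y$ until $y$ equals some $g_j$ or $y-x=q_h$. In each step we stop at once if the condition already holds. The interval still covers $h$, the two job sets are unchanged, and $\mu([x,y])$ has not increased.
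\end{proof}

\begin{theorem}\label{thm:uni}
The unidirectional maintenance scheduling problem and span minimisation can be solved in time $O(n^3)$. For $m$ parallel paths with arbitrary departure times and non-negative weights, the unidirectional problem can be solved in time $O(n^3+nm)$.
\end{theorem}
\begin{proof}
Sort the numbers $f_j$ and the numbers $g_j$. We index $J(y,x)$ by the two \emph{ranks} $|\{j:g_j>y\}|$ and $|\{j:f_j<x\}|$, so there are at most $(n+1)^2$ subproblems. In each set on the right of~\eqref{eq:uni}, one rank is unchanged and the other is smaller. We can therefore treat the subproblems by increasing sum of ranks, ending with $\mc J=J(-\infty,\infty)$.

We first prepare the intervals with $y-x=q_h$. For each job $h$, the points $f_j$ and $g_j-q_h$ divide $[e_h,f_h]$ into $O(n)$ pieces (points and open intervals) on which the ranks of $x$ and $y=x+q_h$ are constant. For every piece we store these ranks and a point $x$ minimising $\mu([x,x+q_h])$. For the Lebesgue measure any point will do. For arbitrary paths, a sweep that also stops at the points $\tau_i$ and $\tau_i-q_h$ takes time $O(n+m)$ per job. For equidistant paths, $\mu([x+z,x+z+q_h])$ is first non-decreasing and then non-increasing as a function of $z\in\mathbb Z$. So the minimum over a piece is attained within distance $1$ of one of its ends. There the function has $O(1)$ breakpoints, and constant time per piece suffices.

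It remains to evaluate~\eqref{eq:uni} in time $O(n)$. Within this time we can find $h$ and try the stored interval of each of its pieces. For the other intervals in Lemma~\ref{lem:uni}, write $\mu([x,y])=\mu^+(y)-\mu^-(x)$, where the cumulative functions $\mu^+$ and $\mu^-$ have been tabulated in advance at the points $g_j$ and $f_j$. For each $x=f_j\leq f_h$ we need
\[\min\bigl\{\mu^+(y)+c(J(y,x_0))\,:\,y\in\{g_i:i\in\mc J\},\ y\geq\max\{g_h,\,x+q_h\}\bigr\}.\]
These are suffix minima of a single list of length at most $n$, and the start of the suffix is monotone in $x$. All of them are found in time $O(n)$.
\end{proof}

\section{The bidirectional case with a bounded number of intersections}\label{sec:bi}
We now consider an instance of $\MSP(k,\lambda)$ and choose $\mc R^*_j$, $\mc F$ and $\mc G$ so that the recursion of Section~\ref{sec:exact} finds an optimal solution.

First we remove the boundary of the timetable. Introduce paths $\ell^u_i$ and $\ell^d_i$ for all $i\in\mathbb Z$, and choose an integer $m'>m+1$ such that all possessions of all jobs have their indices in $[-m',m']$. Add two jobs with offset $0$ and fixed positions which cancel exactly the paths with indices in $[-m',0]$ and in $[m+1,m']$. This adds a constant to the value of every schedule. From now on $\mc J$ and $n$ include these two jobs. The numbers $\lfloor q_j\rfloor$ take at most $\lambda+3$ values, and this is the only way in which $\lambda$ will be used.

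We use~\eqref{eq:possession} to define $R_j(t)$ for all real $t$. For a path set $Y$, let $Y+1$ be obtained by increasing all indices by one, so that $R_j(t+1)=R_j(t)+1$. Let $P(I)$ be the set of paths, in either direction, with index in $I$. For $x\leq y$ we have $2(y-x-1)\leq|P([x,y])|\leq2(y-x+1)$. Since $|\theta_j|\leq k$,
\begin{equation}\label{eq:sandwich}
P([t+k,\,t+q_j-k])\subseteq R_j(t)\subseteq P([t-k,\,t+q_j+k]).
\end{equation}

A smallest feasible set is a union of possessions, so there are only finitely many such sets. For the analysis, fix one of them, $X$, for which the sum of the indices of its paths is maximal. For each job choose $t_j\in[e_j,f_j]$ with $R_j(t_j)\subseteq X$ such that $\pi_j=\lfloor t_j\rfloor$ is minimal. Then $X=\bigcup_jR_j(t_j)$, and
\begin{equation}\label{eq:earliest}
t\geq e_j\ \text{ and }\ R_j(t)\subseteq X\quad\implies\quad\pi_j\leq\lfloor t\rfloor.
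\end{equation}
Indeed, for $t\leq f_j$ this is the choice of $t_j$, and for $t>f_j$ it follows from $t_j\leq f_j$. The families constructed below do not depend on $X$.

\subsection{Restricting the positions}
The \emph{outer interval} of job $j$ is $O_j=[t_j-k,\,t_j+q_j+k]$. If $q_j\geq2k$, its \emph{inner interval} is $[t_j+k,\,t_j+q_j-k]$.

\begin{definition}
A \emph{cluster} is a connected component of the union of the outer intervals. A \emph{core} is a connected component of the union of the inner intervals that has length at least $12k$. For a core $C=[a,b]$, let $\mc J(C)=\{j:O_j\subseteq[a-2k,\,b+2k]\}$.
\end{definition}

Every core $C$ lies in a cluster, and $P(C)\subseteq X$ by~\eqref{eq:sandwich}. If job $j$ has an inner interval that lies in a core, then the part of $O_j$ outside the cores has measure at most $4k$. Otherwise $O_j$ has length less than $16k$. Hence the part of a cluster outside the cores has measure at most
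\[D=16nk\geq32k.\]
We also note that $\mc J(C)\neq\emptyset$ for a core $C=[a,b]$, and that
\begin{equation}\label{eq:corejobs}
f_j\geq a-k,\qquad g_j\leq b+k,\qquad q_j\leq b-a+2k\qquad\text{for all }j\in\mc J(C).
\end{equation}
The next lemma says that a core can neither be shortened by much, nor be moved onto another core.

\begin{lemma}\label{lem:exchange}
Let $C=[a,b]$ be a core, and let $a'\leq b'$ be such that $[a'-k,\,b'+k]$ covers all jobs in $\mc J(C)$. Then $b'-a'>b-a-11k$. If $b'-a'=b-a$, then $[a',b']$ does not share an interval of length $12k$ with another core.
\end{lemma}
\begin{proof}
Every job $j$ for which $O_j$ meets $[a+2k,\,b-2k]$ belongs to $\mc J(C)$. If $q_j<2k$, this is because $O_j$ has length less than $4k$. If $q_j\geq2k$, the inner interval of $j$ meets $C$ and is therefore contained in $C$. So $Y=X\setminus P([a+2k,\,b-2k])$ contains $R_j(t_j)$ for all $j\notin\mc J(C)$. By~\eqref{eq:sandwich}, $Y'=P([a'-2k,\,b'+2k])$ contains a possession of every job in $\mc J(C)$. Thus $Y\cup Y'$ is feasible, and
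\[|X|\leq|Y\cup Y'|\leq|X|-2(b-a-4k-1)+2(b'-a'+4k+1)-|Y\cap Y'|.\]
Rearranging,
\[2\bigl((b-a)-(b'-a')\bigr)+|Y\cap Y'|\leq16k+4\leq20k.\]
If the first assertion fails, the left-hand side is at least $22k$. If the second fails, it is at least $2(12k-1)\geq22k$.
\end{proof}

Define
\begin{align*}
\mc A&=\bigcup_{j\in\mc J}\{e_j,\,f_j,\,g_j,\,f_j+q_j\}, & \mc A'&=\mc A\cup\{\alpha\pm q_j\,:\,\alpha\in\mc A,\ j\in\mc J\}.
\end{align*}

\begin{lemma}\label{lem:anchor}
If a path with index $x$ belongs to $X\setminus(X+1)$, then $\dist(x,\mc A')\leq4D$.
\end{lemma}
\begin{proof}
Suppose that $\dist(x,\mc A')>4D$. Let $Z$ be the cluster containing $x$, and let $X_Z=X\cap P(Z)\neq\emptyset$. We show that $X'=(X\setminus X_Z)\cup(X_Z+1)$ is feasible. As $X$ has minimum size, this union is then disjoint. So $X'$ has the same size as $X$ and a larger index sum, which is a contradiction.

Jobs in other clusters keep their possessions. A job with $O_j\subseteq Z$ and $t_j+1\leq f_j$ can use $R_j(t_j+1)\subseteq X_Z+1$. Call a job \emph{blocked} if $O_j\subseteq Z$ and $t_j+1>f_j$. For a blocked job, both $t_j$ and $t_j+q_j$ are within distance $1$ of $\mc A$.

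\emph{Case 1: $Z$ contains no core.} Then $Z$ has length at most $D$, so all its points have distance more than $3D$ from $\mc A$. No job is blocked.

\emph{Case 2: $Z$ contains a core.} If $x$ lies in a core $[a,b]$, then $x<a+1$, because $P([a+1,b])\subseteq X+1$. If $x$ lies in no core, the nearest core in $Z$ is at distance at most $D$. In both situations, some core $C=[a,b]$ in $Z$ has an end $y$ with $|x-y|\leq D$, and then $\dist(y,\mc A')>3D$.

Let $Q=\max\{q_j:j\in\mc J(C)\}$. By~\eqref{eq:corejobs}, all $j\in\mc J(C)$ satisfy $f_j>a+3D$ if $y=a$, and $g_j<b-3D$ if $y=b$. Suppose that $b-a\geq Q+9k$, and let $[a',b']$ be obtained from $C$ by moving the end $y$ inwards by $11k$. Then $[a'-k,\,b'+k]$ covers all jobs in $\mc J(C)$ by~\eqref{eq:cover}, contrary to Lemma~\ref{lem:exchange}. Hence $Q-2k\leq b-a<Q+9k$, and the other end of $C$ is within distance $9k$ of $y+Q$ or $y-Q$. By the definition of $\mc A'$, both $a$ and $b$ have distance more than $3D-9k>2D$ from $\mc A$.

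It follows that $f_j>a+2D$ and $g_j<b-2D$ for all $j\in\mc J(C)$. So every translate $[a',b']$ of $C$ by at most $2D$ satisfies the hypothesis of Lemma~\ref{lem:exchange}. If $Z$ contained another core, the nearest one would be at distance at most $D$ from $C$, and a translate by at most $D+12k\leq2D$ would share an interval of length $12k$ with it. Therefore $C$ is the only core in $Z$, and $Z\subseteq[a-D,\,b+D]$.

Now let $j$ be blocked. The points $t_j$ and $t_j+q_j$ lie in $Z$, and they have distance more than $2D-1>D$ from $a$ and from $b$. So they lie in $[a+D,\,b-D]$, and $O_j\subseteq[a+1,b]$. We conclude that $R_j(t_j)\subseteq P(C)+1\subseteq X_Z+1$, and $j$ can keep its possession.
\end{proof}

Let $T$ be the set of integers within distance $4D+k+2$ of $\mc A'$, and put
\[\mc R^*_j=\{R_j(t)\,:\,t\in[e_j,f_j],\ \lfloor t\rfloor\in T\}.\]

\begin{corollary}\label{cor:positions}
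For every job $j$ we have $\pi_j\in T$, and hence $R_j(t_j)\in\mc R^*_j$. The sets $T$ and $\mc R^*_j$ have $O(n^3k)$ elements and can be listed in time polynomial in $n$ and $k$.
\end{corollary}
\begin{proof}
If $t_j-1<e_j$, then $|\pi_j-e_j|\leq1$. Otherwise $R_j(t_j-1)\not\subseteq X$ by~\eqref{eq:earliest}, so $R_j(t_j)$ contains a path of $X\setminus(X+1)$. This must be the first path of its direction in $R_j(t_j)$. Its index is $\lceil t_j\rceil$ or $\lceil t_j+\theta_j\rceil$, which is within distance $k+2$ of $\pi_j$, and Lemma~\ref{lem:anchor} gives $\pi_j\in T$.

We have $|\mc A'|=O(n^2)$, so $|T|=O(n^3k)$. The possession $R_j(t)$ is represented by the integers
\begin{equation}\label{eq:four}
\lceil t\rceil,\qquad\lfloor t+q_j\rfloor,\qquad\lceil t+\theta_j\rceil,\qquad\lfloor t+\theta_j+q_j\rfloor,
\end{equation}
and each of these changes at most once as $t$ runs through an interval $[i,i+1)$.
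\end{proof}

\subsection{Restricting the job sets}
Number the jobs so that $e_1\leq\dots\leq e_n$. This numbering is independent of the ordering by length.

\begin{definition}
The \emph{type} of job $j$ is the pair
\[\Bigl(\{R_j(t)\,:\,0\leq t<1\},\ \{R_j(t)\,:\,e_j-\lfloor e_j\rfloor\leq t<1\}\Bigr).\]
\end{definition}
If $\lfloor q_j\rfloor$ and $\lfloor\theta_j\rfloor$ are given and $0\leq t<1$, each of the integers~\eqref{eq:four} has at most three possible values. So the number of types with given $\lfloor q_j\rfloor$ and $\lfloor\theta_j\rfloor$ is bounded by an absolute constant.

\begin{lemma}\label{lem:type}
If jobs $j<j'$ have the same type, then $\pi_j\leq\pi_{j'}$.
\end{lemma}
\begin{proof}
Let $i=\pi_{j'}$, so that $i\geq\lfloor e_{j'}\rfloor\geq\lfloor e_j\rfloor$. By~\eqref{eq:earliest} it suffices to find $t\in[i,i+1)$ with $t\geq e_j$ and $R_j(t)=R_{j'}(t_{j'})$. If $i>\lfloor e_j\rfloor$, such a $t$ exists because the first components of the types agree. Otherwise $i=\lfloor e_j\rfloor=\lfloor e_{j'}\rfloor$, and it exists because the second components agree.
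\end{proof}

For a job $h$, let $\mc J_h$ be the set of jobs that precede $h$ in the ordering by length. We partition $\mc J_h$ into \emph{classes}. One class consists of the jobs with $q_j\leq q_h-4k-1$, which we call \emph{short}. The remaining jobs are grouped by type. Among them, $\lfloor q_j\rfloor$ takes at most $\min\{4k+2,\lambda+3\}$ values and $\lfloor\theta_j\rfloor$ takes at most $2k+1$ values, so there are $O(\kappa)$ classes.

Let $\mc K_h$ be the family of subsets of $\mc J_h$ that meet every class in an initial segment of that class with respect to the numbering. Then $|\mc K_h|\leq(n+1)^{O(\kappa)}$. For $c\in\mathbb Z\cup\{\pm\infty\}$, let $K(c)=\{j\in\mc J:\pi_j\leq c\}$. The following lemma takes the place of the splitting property of the unidirectional case.

\begin{lemma}\label{lem:cut}
For every job $h$ we have $K(\pi_h+2k)\cap\mc J_h\in\mc K_h$.
\end{lemma}
\begin{proof}
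Put $c=\pi_h+2k$. For the classes defined by a type, we apply Lemma~\ref{lem:type}. For a short job $j$ we show that $\pi_j\leq c$ if and only if $e_j<c+1$. The condition is necessary because $e_j\leq t_j$. Conversely, let $e_j<c+1$ and put $t=\max\{e_j,\,t_h+2k\}$. Then $t_h+2k\leq t<c+1\leq t_h+2k+1$. Together with $q_j\leq q_h-4k-1$ and~\eqref{eq:sandwich}, this gives
\[R_j(t)\subseteq P([t-k,\,t+q_j+k])\subseteq P([t_h+k,\,t_h+q_h-k])\subseteq R_h(t_h)\subseteq X.\]
Now~\eqref{eq:earliest} yields $\pi_j\leq\lfloor t\rfloor\leq c$.
\end{proof}

We define $\mc K=\{\emptyset,\mc J\}\cup\bigcup_{h\in\mc J}\mc K_h$ and
\[\mc F=\{\mc J\}\cup\{(K'\setminus K)\cap\mc J_h\,:\,K,K'\in\mc K,\ h\in\mc J\}.\]
This family contains $\emptyset$, and it can be listed in time $n^{O(\kappa)}$.

\begin{lemma}\label{lem:order}
There are an admissible sequence $j_1,\dots,j_n$ and integer labels $c_1\leq\dots\leq c_n$ such that $\pi_{j_i}\leq c_i\leq\pi_{j_i}+2k$ for all $i\in[n]$.
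\end{lemma}
\begin{proof}
We construct the sequence recursively. A call has arguments $(W,a,b)$ and orders the set
\[J=\{j\in W\,:\,a<\pi_j\leq b\}=(K(b)\setminus K(a))\cap W.\]
The first call is $(\mc J,-\infty,\infty)$, and in all other calls $W$ is one of the sets $\mc J_h$. We maintain the invariant that both $K(a)\cap W$ and $K(b)\cap W$ are of the form $K\cap W$ with $K\in\mc K$. It holds for the first call, and it ensures that $J\in\mc F$ in every call.

If $J=\emptyset$, return the empty sequence. Otherwise let $h$ be the longest job in $J$, and give it the label $c=\min\{b,\,\pi_h+2k\}$. Then $a<\pi_h\leq c\leq b$. Return the sequence for $(\mc J_h,a,c)$, followed by $h$, followed by the sequence for $(\mc J_h,c,b)$.

Since $\mc J_h\subseteq W$, the job sets of these two calls partition $J\setminus\{h\}$, and the invariant is inherited for $a$ and $b$. For $c$ it holds because either $c=b$ or Lemma~\ref{lem:cut} applies. By induction, the sequence returned is admissible, and its labels are non-decreasing and lie in $(a,b]$.
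\end{proof}

\subsection{A polynomial time algorithm}
It remains to specify $\mc G$. It consists of $\emptyset$ and of all sets that can be formed as follows. Choose an integer $c$ such that $[c-2k,c]$ meets $T$, and choose a subset of $P([c-3k,\,c+k])$. Then, for each direction, add either nothing or all paths of this direction with indices in $[c+k+1,\,b]$, where $b$ is the largest index of a path of this direction in some member of $\bigcup_j\mc R^*_j$. By Corollary~\ref{cor:positions}, $|\mc G|\leq2^{8k+2}(nk)^{O(1)}$.

\begin{lemma}\label{lem:value}
With these choices of $\mc R^*_j$, $\mc F$ and $\mc G$, we have $\varphi(\mc J,\emptyset,\emptyset)=|X|$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:sound} gives $\varphi(\mc J,\emptyset,\emptyset)\geq|X|$. For the converse, take the sequence and the labels from Lemma~\ref{lem:order}, and let $U_i=R_{j_i}(t_{j_i})\in\mc R^*_{j_i}$. Put $F_0=F_n=\emptyset$ and
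\[F_i=(U_1\cup\dots\cup U_i)\cap P([c_i-3k,\infty))\qquad\text{for }1\leq i<n.\]
As the labels are non-decreasing, $F_i\subseteq F_{i-1}\cup U_i$. All indices in $U_i$ are at least $\pi_{j_i}-k\geq c_i-3k$. Hence $U_i\setminus F_{i-1}=U_i\setminus(U_1\cup\dots\cup U_{i-1})$, and $\sum_i|U_i\setminus F_{i-1}|=|X|$.

To apply Lemma~\ref{lem:complete} we have to check that $F_i\in\mc G$ for $1\leq i<n$. We take $c=c_i$, noting that $[c_i-2k,c_i]$ contains $\pi_{j_i}\in T$. For $i'\leq i$ we have $t_{j_{i'}}<c_i+1$, so both intervals defining $U_{i'}$ in~\eqref{eq:possession} begin before $c_i+k+1$. In each direction, the paths of $U_{i'}$ with index at least $c_i+k+1$, if there are any, thus have consecutive indices starting at $c_i+k+1$. These sets are nested, and their union over $i'\leq i$ is the largest of them. So $F_i$ has the required form.
\end{proof}

\begin{theorem}\label{thm:main}
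The problem $\MSP(k,\lambda)$ can be solved in time $n^{O(k\min\{k,\lambda\})}$. In particular, the maintenance scheduling problem with arbitrary jobs can be solved in time $n^{O(k^2)}$, which is polynomial when the number of intersections per path is bounded.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:sound} and~\ref{lem:value}, evaluating~\eqref{eq:recursion} in order of increasing $|J|$ and tracing back gives an optimal schedule. There are $|\mc F||\mc G|^2$ entries, and each is a minimum of at most $|\mc F|^2|\mc G|^2\max_j|\mc R^*_j|$ terms. Every possession and every member of $\mc G$ is stored as a union of $O(k)$ index intervals, so each term takes time polynomial in $n$ and $k$. The total time is $n^{O(\kappa)}2^{O(k)}(nk)^{O(1)}$, and this is $n^{O(\kappa)}$ because $n\geq2$ and $\kappa\geq k$.
\end{proof}

\section{Conclusions and open problems}\label{sec:conclusion}
A bound on the number of intersections is by itself enough to make maintenance scheduling in a corridor polynomially solvable. Assuming ETH, Theorems~\ref{thm:hardness} and~\ref{thm:main} determine the best possible exponent up to a constant factor:
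\begin{enumerate}
\item it is $\Theta(k^2)$ for arbitrary jobs;
\item it is $\Theta(k\lambda)$ for jobs of length at most $\lambda\leq k$.
\end{enumerate}

The constant in our exponent is large, and we have not tried to optimise it. For singleton possessions, the quadratic algorithm of~\cite{EKW} remains faster. Since the dependence of the exponent on $k$ is unavoidable for exact algorithms, approximation is a natural next step.
\begin{problem}
Is there a $(1+\varepsilon)$-approximation algorithm for MSP with running time $f(k,\varepsilon)\,n^{O(1)}$ for some function $f$?
\end{problem}

Theorem~\ref{thm:uni} allows irregular departures in one direction. In two directions, our bound on the number of types relies on the periodicity of the timetable.
\begin{problem}
Is the bidirectional problem polynomially solvable for arbitrary departure times, if every path crosses a bounded number of others?
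\end{problem}

Finally, we know of no lower bound that matches Theorem~\ref{thm:uni}.
\begin{problem}
Can the unidirectional problem be solved in time $O(n^{3-\varepsilon})$ for some $\varepsilon>0$?
\end{problem}

\begin{thebibliography}{99}

\bibitem{Abed} F.~Abed, L.~Chen, Y.~Disser, M.~Gro{\ss}, N.~Megow, J.~Mei{\ss}ner, A.~T.~Richter and R.~Rischke. Scheduling maintenance jobs in networks. arXiv:1701.08809, 2017.

\bibitem{BKWZ} N.~Boland, T.~Kalinowski, H.~Waterer and L.~Zheng. Scheduling arc maintenance jobs in a network to maximize total flow over time. \emph{Discrete Applied Mathematics} 163 (2014).

\bibitem{CKM} J.~Chang, S.~Khuller and K.~Mukherjee. LP rounding and combinatorial algorithms for minimizing active and busy time. \emph{Journal of Scheduling} 20 (2017).

\bibitem{DF} R.~G.~Downey and M.~R.~Fellows. Fixed-parameter tractability and completeness I: Basic results. \emph{SIAM Journal on Computing} 24 (1995).

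\bibitem{EKW} S.~Eskandarzadeh, T.~Kalinowski and H.~Waterer. Maintenance scheduling in a railway corridor. arXiv:1910.10348, 2019.

\bibitem{FJQS} G.~Finke, V.~Jost, M.~Queyranne and A.~Seb\H{o}. Batch processing with interval graph compatibilities between tasks. \emph{Discrete Applied Mathematics} 156 (2008).

\bibitem{Fong} K.~C.~K.~Fong, M.~Li, Y.~Li, S.-H.~Poon, W.~Wu and Y.~Zhao. Scheduling tasks to minimize active time on a processor with unlimited capacity. In: \emph{Theory and Applications of Models of Computation (TAMC 2017)}, pp.~247--259.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63 (2001).

\bibitem{KSST} R.~Khandekar, B.~Schieber, H.~Shachnai and T.~Tamir. Real-time scheduling to minimize machine busy times. \emph{Journal of Scheduling} 18 (2015).

\bibitem{LKT} M.~Liu, S.~Khuller and X.~Tang. Online span minimization for flexible uniform jobs. arXiv:2606.06681, 2026.

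\bibitem{LMS} D.~Lokshtanov, D.~Marx and S.~Saurabh. Known algorithms on graphs of bounded treewidth are probably optimal. \emph{ACM Transactions on Algorithms} 14 (2018). arXiv:1007.5450.

\end{thebibliography}

\end{document}
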